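\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Sol}{\mathrm{Sol}(C,f)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{\bf The exact step size threshold of golden ratio algorithms for equilibrium problems in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Vinh proved that the golden ratio algorithm converges weakly for pseudomonotone equilibrium problems with Lipschitz-type constants $c_1,c_2$ if its step size satisfies $\lambda\le(1+\sqrt5)/(8\max\{c_1,c_2\})$. We determine the exact threshold for the wider class of bifunctions that are pseudomonotone with respect to their solution set. It is $\sqrt5/(4\sqrt{c_1c_2})$ if $c_1\le c_2$, and $\sqrt5/(2(c_1+c_2))$ if $c_1>c_2$. Below the threshold the algorithm converges weakly. For every step size above it, we construct a problem in $\mathbb R^3$ on which the algorithm cycles. If $c_1\le c_2$, convergence also holds at the threshold. The threshold is found for every averaging parameter in $(1,3)$. As an application we enlarge the known step size range for monotone variational inequalities.
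\end{abstract}

\section{Introduction}

The equilibrium problem (EP) is a common format for optimization problems, variational inequalities, saddle point problems and Nash games \cite{BO}. Its classical explicit solver, the extragradient method \cite{QMN}, needs two strongly convex programs per iteration. Vinh \cite{Vinh} reduced this to one by adapting the golden ratio algorithm of Malitsky \cite{Mal}. His main result \cite[Theorem 3.1]{Vinh} gives weak convergence for pseudomonotone bifunctions with Lipschitz-type constants $c_1,c_2$, provided that
\begin{equation}\label{old}
0<\lambda\le\frac{\varphi}{4\max\{c_1,c_2\}},\qquad \varphi=\frac{1+\sqrt5}{2}.
\end{equation}
For a variational inequality with an $L$-Lipschitz operator this is Malitsky's condition $\lambda L\le\varphi/2$.

Later work went in two directions. For equilibrium problems, Hieu, Strodiot and Muu \cite{HSM} and Yin, Liu and Yang \cite{YLY} proposed variants with variable step sizes. For monotone variational inequalities, the number $\varphi$ in the averaging step was replaced by a free parameter $\psi$. Alacaoglu, B\"ohm and Malitsky \cite{ABM} proved convergence for $\psi=2$ and $\lambda L<1$. Recently Soe, Tam and Vetrivel \cite{STV} showed that the admissible parameters are exactly $1<\psi<3$, and gave a step size bound for each of them. At $\psi=\varphi$ their bound is again $\varphi/2$. This leaves the following question.

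\medskip
{\bf Question.} {\it How large can the step size of the golden ratio algorithm be, as a function of $c_1$, $c_2$ and $\psi$?}
\medskip

We answer it for bifunctions that are pseudomonotone with respect to their solution set. This is the only consequence of pseudomonotonicity used in the proof of \cite[Theorem 3.1]{Vinh}. Put
\begin{equation}\label{const}
\kappa=\begin{cases}2\sqrt{c_1c_2},&c_1\le c_2,\\ c_1+c_2,&c_1>c_2,\end{cases}
\qquad
\Theta=\Theta(\psi)=\frac{\psi(3-\psi)}{2\max\{1,(\psi-1)^2\}}.
\end{equation}
The algorithm converges weakly if $\lambda\kappa<\Theta$ (Theorem \ref{main}), and it can cycle whenever $\lambda\kappa>\Theta$ (Theorem \ref{sharp}). We have $\Theta(\varphi)=\sqrt5/2$. For $c_1\le c_2$ we also settle the case of equality, so that Vinh's algorithm converges on the whole class \emph{if and only if}
\[
\lambda\sqrt{c_1c_2}\le\frac{\sqrt5}{4}.
\]
Exactness refers to this class. On the subclass of pseudomonotone bifunctions we show only that the constant $\sqrt5/4$ cannot be raised by more than $5.2\%$.

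Section 2 recalls the earlier bounds and two standard lemmas. Section 3 proves convergence, and Section 4 constructs the cycles. Variational inequalities are treated in Section 5.

\section{Preliminaries}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$. The EP is to
\begin{equation}\label{EP}
\text{find } z\in C \text{ such that } f(z,y)\ge0\quad\forall y\in C,
\end{equation}
and $\Sol$ is its solution set. The bifunction $f$ is \emph{monotone} if $f(x,y)+f(y,x)\le0$ on $C\times C$, and \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is \emph{pseudomonotone with respect to its solution set} if $f(y,z)\le0$ for all $y\in C$ and $z\in\Sol$. Each of these properties implies the next one.

A mixed variational inequality is the EP with
\begin{equation}\label{mixed}
f(x,y)=\ip{Fx}{y-x}+g(y)-g(x),
\end{equation}
where $F:C\to H$, and $g$ is convex and lower semicontinuous. For monotone $L$-Lipschitz $F$ in finite dimensions, \cite[Theorem 2.3]{STV} gives convergence if $\lambda L<\Theta_0(\psi)$, where
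\begin{equation}\label{stv}
\Theta_0(\psi)=\begin{cases}\dfrac{\psi(2\psi+2-\psi^2)}{2(\psi+1)},&1<\psi\le1+\sqrt2,\\[2ex]
\dfrac{\psi(3-\psi)}{2(\psi-1)^2},&1+\sqrt2<\psi<3.\end{cases}
\end{equation}

We write $\rightharpoonup$ for weak convergence and $s_+=\max\{s,0\}$. Two known facts will be used.

\begin{lemma}[{\cite[Proposition 12.26]{BC}}]\label{prox}
Let $g:C\to\mathbb R$ be convex and lower semicontinuous, and let $x\in H$. Then $g+\frac12\|\cdot-x\|^2$ has a unique minimizer $y$ on $C$, characterized by
\[
\ip{x-y}{q-y}\le g(q)-g(y)\quad\forall q\in C.
\]
\end{lemma}

\begin{lemma}[{Opial; \cite[Lemma 2.47]{BC}}]\label{opial}
Let $S\subset H$ be nonempty. If $\|x^k-z\|$ converges for every $z\in S$ and all weak sequential cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.
\end{lemma}

\section{Golden ratio algorithm with larger step sizes}

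\subsection{The algorithm}

We work under the following conditions.
\begin{itemize}
\item[(B1)] For every $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.
\item[(B2)] $\Sol\ne\emptyset$, and $f$ is pseudomonotone with respect to its solution set.
\item[(B3)] If $\{z^k\}\subset C$, $z^k\rightharpoonup z$ and $\limsup_k f(z^k,y)\ge0$ for all $y\in C$, then $z\in\Sol$.
\item[(B4)] There are $c_1,c_2>0$ such that, for all $x,y,q\in C$,
\[
f(x,q)\le f(x,y)+f(y,q)+c_1\|x-y\|^2+c_2\|y-q\|^2 .
\]
\end{itemize}

\begin{remark}\label{lip}
Conditions (B3) and (B4) are (A3) and (A5) of \cite{Vinh}, and (B1), (B2) follow from (A1), (A2), (A4), (A8) there. If $F$ is $L$-Lipschitz, then \eqref{mixed} satisfies (B4) whenever $2\sqrt{c_1c_2}\ge L$, because $f(x,q)-f(x,y)-f(y,q)=\ip{Fx-Fy}{q-y}$.
\end{remark}

\begin{algorithm}\label{alg}
{\bf Initialization:} Choose $\psi\in(1,3)$, $\lambda>0$ and $x^0,y^1\in C$.

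\noindent{\bf Iterative step:} For $k\ge1$ compute
\begin{align}
x^k&=\frac{(\psi-1)y^k+x^{k-1}}{\psi},\label{avg}\\
y^{k+1}&=\operatorname{argmin}\Big\{\lambda f(y^k,y)+\frac12\|y-x^k\|^2:\ y\in C\Big\}.\notag
\end{align}
\end{algorithm}

For $\psi=\varphi$ this is Algorithm 3.1 of \cite{Vinh}.

\subsection{Convergence analysis}

Throughout this subsection (B1)--(B4) hold and $\lambda\kappa\le\Theta$. Put
\[
\beta=1/\psi,\qquad\theta=1-\beta,\qquad u^k=y^{k+1}-x^k,\qquad w^k=y^{k+1}-y^k .
\]
From \eqref{avg} we get
\begin{equation}\label{rel}
x^{k+1}=x^k+\theta u^k,\qquad y^{k+1}=x^{k+1}+\beta u^k,\qquad w^k=u^k-\beta u^{k-1},
\end{equation}
and hence, for every $z\in H$,
\begin{equation}\label{dist}
\frac1{2\theta}\big(\|x^{k+1}-z\|^2-\|x^k-z\|^2\big)=\ip{u^k}{y^{k+1}-z}-\frac{1+\beta}2\|u^k\|^2 .
\end{equation}
Lemma \ref{prox} gives, for $k\ge1$,
\begin{equation}\label{opt}
\ip{u^k}{y^{k+1}-q}\le\lambda\big(f(y^k,q)-f(y^k,y^{k+1})\big)\quad\forall q\in C.
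\end{equation}

The first lemma shows that convexity allows us to decrease $c_2$ at the expense of $c_1$. This is the origin of the asymmetry in $\kappa$.

\begin{lemma}\label{scale}
For all $k\ge2$, $q\in C$ and $t\in(0,1]$,
\[
-\lambda f(y^k,q)\le\ip{u^{k-1}}{q-y^k}+\frac{\lambda c_1}{t}\|w^{k-1}\|^2+t\lambda c_2\|q-y^k\|^2 .
\]
\end{lemma}

\begin{proof}
Let $q_t=y^k+t(q-y^k)$. By (B1), (B4) and \eqref{opt} at index $k-1$,
\begin{align*}
t\lambda f(y^k,q)&\ge\lambda f(y^k,q_t)\\
&\ge\lambda\big(f(y^{k-1},q_t)-f(y^{k-1},y^k)\big)-\lambda c_1\|w^{k-1}\|^2-\lambda c_2t^2\|q-y^k\|^2\\
&\ge-t\ip{u^{k-1}}{q-y^k}-\lambda c_1\|w^{k-1}\|^2-\lambda c_2t^2\|q-y^k\|^2.\qedhere
\end{align*}
\end{proof}

Let $t_0=\min\{1,\sqrt{c_1/c_2}\}$, so that $\kappa=c_1/t_0+t_0c_2$ and $t_0c_2\le\kappa/2$. Set
\[
b=\lambda t_0c_2,\qquad a=\Theta-b=\frac{\lambda c_1}{t_0}+(\Theta-\lambda\kappa)\ge\frac\Theta2 .
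\]
Fix $z\in\Sol$. For $k\ge2$ define $m_k=-\lambda f(y^k,y^{k+1})$ and
\begin{gather*}
P_k=m_k-\ip{u^k}{y^{k+1}-z},\qquad Q_k=m_k-\ip{u^k}{w^k},\\
R_k=\ip{u^{k-1}}{w^k}+a\|w^{k-1}\|^2+b\|w^k\|^2-m_k .
\end{gather*}
Then
\begin{equation}\label{slack}
P_k\ge0,\qquad Q_k\ge0,\qquad R_k\ge(\Theta-\lambda\kappa)\|w^{k-1}\|^2\ge0 .
\end{equation}
The first inequality follows from \eqref{opt} with $q=z$ and (B2), the second from \eqref{opt} with $q=y^k$, and the third from Lemma \ref{scale} with $q=y^{k+1}$, $t=t_0$.

The proofs in \cite{Mal,Vinh} add inequalities of the first and third type. We use all three, with weights chosen in the spirit of the multiplier method of \cite{LRP}. Let
\[
(p,\rho,\chi)=\begin{cases}\big((\psi-1)^2,\ 0,\ \theta/2\big),&\psi\le2,\\
\big(1,\ \tfrac12-\beta\Theta,\ \theta\Theta-\tfrac\beta2\big),&\psi>2.\end{cases}
\]
By \eqref{const},
\begin{equation}\label{theta}
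\Theta=1+\frac{\theta(1-p)}2\quad(\psi\le2),\qquad
\Theta=\frac{3\beta-1}{2\theta^2}\le\frac{\beta}{2\theta^2}\le1\quad(\psi>2).
\end{equation}
In particular $\rho\ge0$. Define
\[
V_k=\frac p{2\theta}\|x^k-z\|^2-\chi\|u^{k-1}\|^2+a\|w^{k-1}\|^2 .
\]

\begin{lemma}\label{energy}
For all $k\ge2$,
\[
V_k-V_{k+1}=pP_k+(1-p)Q_k+R_k+\rho\|u^k-u^{k-1}\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{dist} and $a+b=\Theta$,
\[
pP_k+(1-p)Q_k+R_k=\frac p{2\theta}\big(\|x^k-z\|^2-\|x^{k+1}-z\|^2\big)+a\big(\|w^{k-1}\|^2-\|w^k\|^2\big)+D_k,
\]
where
\[
D_k=-\frac{p(1+\beta)}2\|u^k\|^2-(1-p)\ip{u^k}{w^k}+\ip{u^{k-1}}{w^k}+\Theta\|w^k\|^2 .
\]
Substitute $w^k=u^k-\beta u^{k-1}$. In both cases of \eqref{theta}, the coefficients of $\|u^k\|^2$, $\ip{u^k}{u^{k-1}}$ and $\|u^{k-1}\|^2$ in $D_k$ are
\[
\Theta-1+\frac{p\theta}2=\chi-\rho,\qquad 1+(1-p)\beta-2\beta\Theta=2\rho,\qquad \beta^2\Theta-\beta=-\chi-\rho .
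\]
Thus $D_k=\chi(\|u^k\|^2-\|u^{k-1}\|^2)-\rho\|u^k-u^{k-1}\|^2$, which is the claim.
\end{proof}

Since $V_k$ may contain a negative term, its decrease does not immediately bound the iterates. The same difficulty was overcome for $\psi=2$ by an induction in \cite[Theorem 1]{ABM}, and the next lemma develops that idea.

\begin{lemma}\label{bounded}
The sequences $\{x^k\}$ and $\{y^k\}$ are bounded.
\end{lemma}

\begin{proof}
Suppose that $k\ge2$ and
\[
X:=\|x^{k+1}-z\|\ge\max\{\|x^k-z\|,\|x^{k-1}-z\|\}.
\]
We show that $V_k\ge\gamma X^2$ with $\gamma>0$ depending only on $\psi$. As $V_k\le V_2$, this bounds $\{x^k\}$ by induction, and then \eqref{rel} bounds $\{y^k\}$.

Write $u=u^k$, $w=w^k$ and
\[
v=(1+\beta)u-w=\beta(u^k+u^{k-1})=\frac{x^{k+1}-x^{k-1}}{\psi-1}.
\]
Then
\begin{equation}\label{v}
\|v\|\le\frac{2X}{\psi-1},\qquad\|u\|^2\le\frac{2(\|v\|^2+\|w\|^2)}{(1+\beta)^2}.
\end{equation}

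\emph{Case $\psi\le2$.} The left side of \eqref{dist} is nonnegative, so
\[
Q_k\ge Q_k-P_k\ge\frac{1+\beta}2\|u\|^2-\ip uw=\frac{\|v\|^2-\|w\|^2}{2(1+\beta)} .
\]
Put $E=\frac{1-p}{2(1+\beta)}$ and $T=\frac\theta{(1+\beta)^2}$. By Lemma \ref{energy} and \eqref{v},
\[
V_k\ge V_{k+1}+(1-p)Q_k\ge\frac p{2\theta}X^2+(a-E-T)\|w\|^2-(T-E)\|v\|^2 .
\]
Since $\beta\ge\frac12$,
\[
E+T\le\frac{1-p}3+\frac{4\theta}9\le\frac12+\frac{\theta(1-p)}4=\frac\Theta2\le a.
\]
The middle inequality is affine in each of $p\in[0,1]$ and $\theta\in[0,\frac12]$, and it holds at the four corners. If $T\le E$, we are done. Otherwise we use \eqref{v} and note that, with $s=\psi-1\in(0,1]$,
\[
\frac p{2\theta}-\frac{4(T-E)}{s^2}=\frac{\psi\,\big[s^5+4(1-s^2)^2+4(1-s)\big]}{2s^2(s+2)^2}>0 .
\]

\emph{Case $\psi>2$.} By \eqref{theta}, $\Theta(\theta-\frac14)\le\Theta\theta^2\le\beta/2$, that is, $\chi\le\Theta/4$. Using \eqref{v}, $\Theta\le1$ and $\beta/(1+\beta)\le\frac13$, we get $\chi\|u\|^2\le a\|w\|^2+\frac2{9\theta^2}X^2$. Hence
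\[
V_k\ge V_{k+1}\ge\Big(\frac1{2\theta}-\frac2{9\theta^2}\Big)X^2,
\]
and the coefficient is positive because $\theta>\frac12$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{main}
Let (B1)--(B4) hold and $\psi\in(1,3)$. Suppose that either
\begin{itemize}
\item[\rm(i)] $\lambda\kappa<\Theta(\psi)$, or
\item[\rm(ii)] $\lambda\kappa=\Theta(\psi)$, $\psi<2$ and $(2-\psi)c_1<c_2$.
\end{itemize}
Then the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm \ref{alg} converge weakly to the same solution of \eqref{EP}.
\end{theorem}

\begin{proof}
By \eqref{slack} and Lemmas \ref{energy} and \ref{bounded}, the sequence $\{V_k\}$ converges and
\begin{equation}\label{sum}
\sum_k\big(pP_k+(1-p)Q_k+R_k\big)<\infty .
\end{equation}

\noindent{\bf Step 1:} \emph{In case {\rm(i)}, $u^k\to0$.} By \eqref{slack} and \eqref{sum}, $w^k\to0$. Since $u^k=\beta u^{k-1}+w^k$ and $\beta<1$, the claim follows.

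\medskip
\noindent{\bf Step 2:} \emph{In case {\rm(ii)}, $u^k\to0$.} Here $0<p<1$, so $P_k,Q_k,R_k\to0$. Moreover $a=\Theta/2$ if $c_1\le c_2$, and $a=\Theta c_1/(c_1+c_2)$ otherwise. In either case $a<\psi/2$.

For $s\in(0,1]$ let $q=y^{k+1}+s(z-y^{k+1})$. Convexity and (B2) give $-\lambda f(y^k,q)\ge(1-s)m_k$. Lemma \ref{scale} with $t=t_0$ therefore yields
\[
T_k:=\ip{u^{k-1}+2bw^k}{y^{k+1}-z}-m_k\le\frac{R_k}s+bs\|y^{k+1}-z\|^2 .
\]
Letting $k\to\infty$ and then $s\to0$, we obtain $\limsup_kT_k\le0$. By the definition of $R_{k+1}$,
\begin{equation}\label{T}
T_{k+1}=\ip{u^k}{y^{k+1}-z}-a\|w^k\|^2+R_{k+1}+b\big(\|y^{k+2}-z\|^2-\|y^{k+1}-z\|^2\big).
\end{equation}

Let $e_k=\|u^k\|^2+\|u^{k-1}\|^2+\|u^{k-2}\|^2$. For real sequences write $\alpha_k\equiv\alpha_k'$ if
\[
\alpha_k-\alpha'_k=W_{k+1}-W_k+o(1)\quad\text{for some sequence } W_k=O(e_k).
\]
Clearly $\|u^{k-1}\|^2\equiv\|u^k\|^2\equiv e_k/3$. Since $P_k-Q_k\to0$,
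\begin{equation}\label{PQ}
\ip{u^k}{y^{k+1}-z}=\ip{u^k}{w^k}+o(1).
\end{equation}
Since $\{V_k\}$ converges, both $\|x^k-z\|^2$ and $\|x^{k+1}-z\|^2$ have the form $\mathrm{const}+O(e_k)+o(1)$. By \eqref{PQ}, so does
\[
\|y^{k+1}-z\|^2=\|x^{k+1}-z\|^2+2\beta\ip{u^k}{y^{k+1}-z}-\beta^2\|u^k\|^2 .
\]
The increments of these sequences are thus $\equiv0$. Now \eqref{dist}, \eqref{PQ} and \eqref{rel} give
\begin{gather*}
\ip{u^k}{w^k}\equiv\ip{u^k}{y^{k+1}-z}\equiv\frac{1+\beta}2\|u^k\|^2,\\
\|w^k\|^2=2\ip{u^k}{w^k}-\|u^k\|^2+\beta^2\|u^{k-1}\|^2\equiv\beta(1+\beta)\|u^k\|^2 .
\end{gather*}
Inserting this in \eqref{T}, we find $T_{k+1}\equiv\gamma e_k$ with $\gamma=\frac13(1+\beta)(\frac12-a\beta)>0$. Hence there are a sequence $W_k=O(e_k)$, necessarily bounded, and $\gamma'\in(0,1)$ such that
\[
W_{k+1}\le W_k-\gamma e_k+o(1)\le W_k-\gamma'|W_k|+o(1).
\]
The map $W\mapsto W-\gamma'|W|$ is continuous and increasing. So the upper and the lower limit of $\{W_k\}$ both satisfy $W\le W-\gamma'|W|$, and both are zero. The first inequality above then gives $e_k\to0$.

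\medskip
\noindent{\bf Step 3:} \emph{Weak convergence.} We have $u^k\to0$, and so $w^k\to0$ and $y^k-x^k\to0$. Letting $k\to\infty$ and then $t\to0$ in Lemma \ref{scale}, we get
\[
\liminf_{k\to\infty} f(y^k,q)\ge0\quad\forall q\in C .
\]
By (B3), every weak sequential cluster point of $\{y^k\}$, and hence of $\{x^k\}$, is a solution. For each $z\in\Sol$, the convergence of $\{V_k\}$ implies that of $\|x^k-z\|$. Lemma \ref{opial} completes the proof.
\end{proof}

\begin{remark}\label{compare}
For $\psi=\varphi$, Theorem \ref{main} improves \cite[Theorem 3.1]{Vinh} in three respects.
\begin{enumerate}
\item[(1)] The bound \eqref{old} is multiplied by at least $\sqrt5/\varphi\approx1.38$. For $c_1\le c_2$ the factor is $(\sqrt5/\varphi)\sqrt{c_2/c_1}$, which is unbounded.
\item[(2)] The conditions (A6) and (A7) of \cite{Vinh}, a constraint qualification and a continuity condition near the diagonal, are removed. So is the subdifferentiability of $f(x,\cdot)$.
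\item[(3)] The new bound is optimal under (B1)--(B4), as we show next.
\end{enumerate}
\end{remark}

\section{Sharpness of the step size bound}

\begin{theorem}\label{sharp}
Let $\psi\in(1,3)$, $c_1,c_2>0$ and $\lambda\kappa>\Theta(\psi)$. Then there are a polytope $C\subset\mathbb R^3$, a bifunction $f$ satisfying (B1)--(B4) with these constants, and starting points for which the sequences of Algorithm \ref{alg} are periodic and nonconstant. Moreover $\Sol=\{0\}$, and no iterate is a solution. If $c_1\le c_2$, then $f$ can be taken of the form \eqref{mixed}, with $g$ polyhedral and $F$ a polynomial map that is $\kappa$-Lipschitz on $C$.
\end{theorem}

The orbit moves slowly around a large circle. For $\psi\le2$ it also jumps between two parallel planes at each step. Cycles on roots of unity were used as counterexamples for the heavy-ball method in \cite{GTD}.

\subsection{The orbit}

We may assume $\lambda=1$: construct the bifunction for the constants $\lambda c_1,\lambda c_2$ and divide it by $\lambda$. Put
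\[
\mu=\frac2{1+\beta},\qquad d=\frac{3\beta-1}{2\theta^2}>0 .
\]
Since $\theta^2+(1+\beta)(3\beta-1)=4\beta^2$, we have
\begin{equation}\label{harm}
\frac1\Theta=\frac1\mu+\frac1{4d}\quad(\psi\le2),\qquad\Theta=d\quad(\psi>2).
\end{equation}
Fix $L\in(\Theta,\kappa)$ and $\eps>0$. If $\psi>2$, put $h=0$. If $\psi\le2$, choose $L<\mu$ as well, and define $h>0$ by
\begin{equation}\label{h}
L(1+4h^2)=4\mu h^2 .
\end{equation}
In this case $\frac1L=\frac1\mu+\frac1{4\mu h^2}$, so \eqref{harm} gives $\mu h^2>d$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For an even $n\ge4$ let $\omega=2\pi/n$, $\zeta=e^{i\omega}$ and $r=1/|\zeta-1|$. Then
\[
r^2(1-\cos\omega)=\tfrac12,\qquad r\sin\omega=\cos(\omega/2)\ge\tfrac12,
\]
and $r\to\infty$ as $n\to\infty$. Constants in $O(\cdot)$ below do not depend on $n$. Define
\[
y^k=\big(r\zeta^k,(-1)^kh\big)\quad(k\in\mathbb Z),\qquad Y=\{y^1,\dots,y^n\},\qquad C=\operatorname{conv}Y.
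\]
The mean of the points of $Y$ is $0$, so $0\in C$. Let
\[
A(\xi,t)=(\alpha\xi,\mu t),\qquad\alpha=-\frac{\zeta(\zeta-1)}{\zeta-\beta}.
\]
A direct computation, together with $|\zeta-\beta|\ge\theta$, gives
\begin{equation}\label{alpha}
|\alpha|\le\frac1{r\theta},\qquad d_n:=-r^2\operatorname{Re}\alpha=\frac12\Big(\frac{\beta(1+\beta)}{|\zeta-\beta|^2}-1\Big)\le d,\qquad d_n\to d .
\end{equation}
The points
\begin{equation}\label{xk}
x^k:=y^{k+1}+Ay^k=\Big(\frac{\theta\zeta}{\zeta-\beta}\,r\zeta^k,\ \frac\theta{1+\beta}(-1)^kh\Big)
\end{equation}
satisfy $x^k=\theta y^k+\beta x^{k-1}$, which is \eqref{avg}. In particular $x^0=\theta\sum_{j\ge0}\beta^jy^{-j}\in C$. By Lemma \ref{prox}, the algorithm started at $x^0,y^1$ produces exactly these sequences if
\begin{equation}\label{cycle}
f(y^k,q)\ge f(y^k,y^{k+1})+\ip{Ay^k}{q-y^{k+1}}\quad\forall q\in C,\ \forall k .
\end{equation}

Call $f$ \emph{admissible} if it satisfies (B1), \eqref{cycle} and $f(x,0)\le0\le f(0,x)$ for all $x\in C$. Convex combinations of admissible bifunctions are admissible.

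\subsection{A bifunction with balanced constants}

\begin{lemma}\label{f1}
For all large even $n$ there is an admissible $f_1$ of the form \eqref{mixed}, with $g$ polyhedral and $F$ polynomial and $(L+2\eps)$-Lipschitz on $C$, such that $f_1(x,0)<0$ for all $x\in C\setminus\{0\}$.
\end{lemma}

\begin{proof}
We take $g(x)=\max_k\ip{\nu^k}x$ for an $n$-periodic sequence $\{\nu^k\}$. Condition \eqref{cycle} holds if
\begin{equation}\label{nu}
Fy^k+\nu^{k+1}=Ay^k,\qquad\ip{\nu^j}{y^k}\le\ip{\nu^k}{y^k}\qquad\forall j,k,
\end{equation}
since then $\nu^k$ is a subgradient of $g$ at $y^k$. We will have $F0=0$, so that $f_1(0,x)=g(x)$ and $-f_1(x,0)=\ip{Fx}x+g(x)$. For $x=(\xi,t)\in C$ put $\tau=|\xi|/r\in[0,1]$.

\emph{Case $\psi\le2$.} Let
\[
\nu^k=\big(Lr\zeta^k,\,-(\mu-L)(-1)^kh\big),\qquad
F(\xi,t)=\Big(\Big(\alpha-L\zeta+L\frac{h^2-t^2}{r^2}\Big)\xi,\ Lt\Big).
\]
As $|\xi|\le r$ and $|t|\le h$ on $C$, the map $F$ is $(L+O(1/r))$-Lipschitz there. The equality in \eqref{nu} is immediate. By \eqref{h}, $(\mu-L)h^2=L/4$, so
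\[
\ip{\nu^j}{y^k}=Lr^2\cos((j-k)\omega)-(-1)^{j-k}L/4 .
\]
This equals $L(r^2-\frac14)$ if $j\equiv k\pmod n$. Otherwise it is at most $Lr^2\cos\omega+L/4=L(r^2-\frac14)$. Thus \eqref{nu} holds.

Write $\xi=|\xi|e^{i(k\omega+s)}$ with $s\in[0,\omega]$. Averaging the terms with indices $k$ and $k+1$ gives
\[
g(x)\ge\frac{Lr|\xi|}2\big(\cos s+\cos(\omega-s)\big)\ge\frac{Lr|\xi|}2(1+\cos\omega)=\tau L\big(r^2-\tfrac14\big)\ge0 .
\]
Also $\ip{Fx}x=\tau^2(-d_n-Lr^2+L/2+Lh^2)+(1-\tau^2)Lt^2$. Using $\tau\ge\tau^2$ and \eqref{h}, we obtain
\[
-f_1(x,0)\ge\tau^2(\mu h^2-d_n)+(1-\tau^2)Lt^2,
\]
which is positive for $x\ne0$.

\emph{Case $\psi>2$.} Now $t=0$ on $C$. Let
\[
\nu^k=\big(Lre^{i(k+1/2)\omega},0\big),\qquad F(\xi,t)=\big((\alpha-Le^{3i\omega/2})\xi,0\big).
\]
Again $F$ is $(L+O(1/r))$-Lipschitz, and \eqref{nu} holds because $\ip{\nu^j}{y^k}=Lr^2\cos((j-k+\frac12)\omega)$. Moreover $g(x)\ge\tau Lr^2\cos(\omega/2)\ge0$. Therefore
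\[
-f_1(x,0)\ge\tau^2\Big(Lr^2\Big(\cos\frac\omega2-\cos\frac{3\omega}2\Big)-d_n\Big)=\tau^2\Big(L\cos\frac\omega2-d_n\Big).
\]
Since $L>d$, this is positive for $x\ne0$ and large $n$.
\end{proof}

\subsection{A bifunction with a small second constant}

For $c_1>c_2$ we also need an admissible bifunction whose constants are close to $(L,0)$. We first construct it when the first argument lies in $Y$.

\begin{lemma}\label{vertex}
For all large even $n$ there are convex Lipschitz functions $G_1,\dots,G_n$ and linear functions $\pi_1,\dots,\pi_n$ on $\mathbb R^3$ with the following properties. We have $G_k(y^k)=0$ and $G_k(0)\le0$, and $Ay^k$ is a subgradient of $G_k$ at $y^{k+1}$. For all $j,k$, all $x,q\in C$ and all $\tau\in[0,1]$,
\begin{align}
G_k(q)&\le G_k(y^j)+G_j(q)+(L+\eps)\|y^k-y^j\|^2+\eps\|y^j-q\|^2,\label{E1}\\
G_k(\tau x)&\le G_k(x)+\eps\|y^k-x\|^2+\eps\|x-\tau x\|^2,\label{E2}\\
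\pi_j(x)&\le\pi_k(x)+G_k(y^j)+\eps\|x-y^k\|^2+\eps\|y^k-y^j\|^2.\label{E3}
\end{align}
\end{lemma}

\begin{proof}
Let $A_0(\xi,t)=(\alpha\xi,0)$ and $J(\xi,t)=(-i\xi/r,0)$. Both maps have norm $O(1/r)$. Put $\sigma_k(q)=\ip{Jy^k}q$, so that $\sigma_k(y^j)=-r\sin((j-k)\omega)$. Define
\begin{align*}
G_k(q)&=\ip{Ay^k}{q-y^k}+2K\sigma_k(q)_+,&K&=4\mu h^2,&&\text{if }\psi\le2,\\
G_k(q)&=\max\{\ip{Ay^k}q,\,K\sigma_k(q)\},&K&=2(d+1/\theta),&&\text{if }\psi>2 .
\end{align*}
The number $\ip{Ay^k}{y^k}=\mu h^2-d_n$ is positive in the first case, and negative for large $n$ in the second. Hence $G_k(y^k)=0$ and $G_k(0)\le0$. The subgradient property follows from $\sigma_k(y^{k+1})\le-\frac12$. In the second case we also use
\[
\ip{Ay^k}{y^{k+1}}\ge-d_n-\|Ay^k\|\,\|y^{k+1}-y^k\|\ge-d-1/\theta=-K/2 .
\]

\emph{Proof of \eqref{E1}.} We may assume $j\ne k$, so $\|y^k-y^j\|\ge1$. Put $Z=\|y^k-y^j\|\,\|q-y^j\|$. It suffices to show
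\begin{equation}\label{defect}
G_k(q)-G_k(y^j)-G_j(q)\le L\|y^k-y^j\|^2+O(1/r)Z .
\end{equation}
First,
\[
\sigma_k(q)-\sigma_k(y^j)-\sigma_j(q)=\ip{J(y^k-y^j)}{q-y^j}\le Z/r .
\]
If $\psi\le2$, the same bound holds for the positive parts. The affine parts contribute $\ip{A(y^k-y^j)}{q-y^j}$ to \eqref{defect}. Here the complex coordinate gives $O(1/r)Z$. The real coordinate gives $0$ if $k-j$ is even, and at most $4\mu h^2=L(1+4h^2)\le L\|y^k-y^j\|^2$ if $k-j$ is odd. If $\psi>2$, then
\[
\ip{Ay^k}q-\ip{Ay^k}{y^j}-\ip{Ay^j}q=d_n+\ip{A_0(y^k-y^j)}{q-y^j}\le L+O(1/r)Z,
\]
and \eqref{defect} follows by treating the two terms of the maximum separately.

\emph{Proof of \eqref{E2}.} Let $v^k=Ay^k$ if $\psi\le2$, and $v^k=KJy^k$ if $\psi>2$. Then $\|v^k\|=O(1)$, $\ip{v^k}{y^k}\ge0$ and
\[
G_k(\tau x)-G_k(x)\le-(1-\tau)\ip{v^k}x\le(1-\tau)\|v^k\|\min\{\|x\|,\|y^k-x\|\}.
\]
The larger of $\|x\|$ and $\|y^k-x\|$ is at least $r/2$. So the right side is at most $O(1/r)\|x-\tau x\|\,\|y^k-x\|$, which gives \eqref{E2}.

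\emph{Proof of \eqref{E3}.} Let $S=A_0+KJ$ if $\psi\le2$, and $S=KJ$ if $\psi>2$. Put $\pi_j(x)=\ip{Sx}{y^j}$. We claim that
\begin{equation}\label{S}
G_k(y^j)-\ip{Sy^k}{y^j-y^k}\ge-\frac\eps2\|y^j-y^k\|^2 .
\end{equation}
This is clear if $\psi>2$ or $j=k$. Otherwise the left side is at least $K|\sigma_k(y^j)|-2\mu h^2$. If $\zeta^j\ne-\zeta^k$, then $|\sigma_k(y^j)|\ge\frac12$ and this quantity is nonnegative. If $\zeta^j=-\zeta^k$, then $\|y^j-y^k\|\ge2r$ and \eqref{S} holds for large $n$. Finally,
\[
\pi_j(x)-\pi_k(x)=\ip{Sy^k}{y^j-y^k}+\ip{S(x-y^k)}{y^j-y^k}.
\]
As $\|S\|=O(1/r)$, this identity and \eqref{S} give \eqref{E3}.
\end{proof}

Next we extend these functions to a bifunction on $C\times C$.

\begin{lemma}\label{f2}
For all large even $n$ there is an admissible $f_2$ that satisfies (B4) with constants $(L+\eps,\eps)$.
\end{lemma}

\begin{proof}
Fix $n$ as in Lemma \ref{vertex}. Let $N(x,q)$ be the distance from $q$ to the segment $[0,x]$. It is convex in $q$. If $\tau y$ is the point of $[0,y]$ nearest to $q$, then
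\begin{equation}\label{N}
N(x,q)\le N(x,\tau y)+\|q-\tau y\|\le N(x,y)+N(y,q).
\end{equation}

Let $\ell_j(q)=1-\ip{y^j}q_+/\|y^j\|^2$. This function is concave. The points of $Y$ lie on a sphere centered at $0$, so among them $\ell_j$ vanishes at $y^j$ and is positive elsewhere. Hence there is $\eta>0$ such that
\[
\eta\|q-y^j\|\le\ell_j(q)\le1
\]
for all $j$ and $q\in Y$. By concavity the same holds for all $q\in C$.

Let $\Lambda>0$ be a common Lipschitz constant on $C$ of the functions $2\pi_j$ and $G_k\pm\eps\|y-\cdot\|^2$, $y\in C$. Put
\[
\Pi_j(x)=M+\pi_j(x)-\frac\Lambda2\|x\| ,
\]
where $M$ is so large that, for all $j$ and all $x,q\in C$,
\begin{equation}\label{M}
\Pi_j(x)\ge\Lambda/\eta,\qquad\Pi_j(x)+G_j(q)\ge\Lambda\operatorname{diam}C .
\end{equation}
Each $\Pi_j$ is $\Lambda$-Lipschitz, and $\Pi_j(x)\le\Pi_j(\tau x)$ for $\tau\in[0,1]$. Therefore
\begin{equation}\label{Pi}
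\Pi_j(x)\le\Pi_j(y)+\Lambda N(x,y).
\end{equation}
Define $f_2(y^k,q)=G_k(q)$ and, for $x\in C\setminus Y$,
\[
f_2(x,q)=\max\Big\{\Lambda N(x,q),\ \max_jB_j(x,q)\Big\},\qquad B_j(x,q)=\Pi_j(x)\Big(1-\frac{\ell_j(q)}{\ell_j(x)}\Big).
\]
For $x\notin Y$ the function $f_2(x,\cdot)$ is convex, continuous and nonnegative, and it vanishes at $x$ and at $0$. With Lemma \ref{vertex}, this shows that $f_2$ is admissible. We check (B4) for a triple $(x,y,q)$.

\emph{Case 1: $x,y\in Y$.} This is \eqref{E1}.

\emph{Case 2: $x=y^k$, $y\notin Y$.} Let $\tau y$ be the point of $[0,y]$ nearest to $q$. By the choice of $\Lambda$ and \eqref{E2},
\begin{align*}
G_k(q)-\eps\|y-q\|^2&\le G_k(\tau y)-\eps\|y-\tau y\|^2+\Lambda N(y,q)\\
&\le G_k(y)+\eps\|x-y\|^2+f_2(y,q).
\end{align*}

\emph{Case 3: $x\notin Y$, $y=y^k$.} We have $f_2(x,y)\ge B_k(x,y^k)=\Pi_k(x)$. By \eqref{M}, $\Lambda N(x,q)\le\Pi_k(x)+G_k(q)$. By \eqref{M}, \eqref{E3} and the choice of $\Lambda$,
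\begin{align*}
B_j(x,q)&\le\Pi_j(x)-\Lambda\|q-y^j\|\\
&\le\Pi_k(x)+\eps\|x-y\|^2+G_k(y^j)+\eps\|y-y^j\|^2-\Lambda\|q-y^j\|\\
&\le\Pi_k(x)+\eps\|x-y\|^2+G_k(q)+\eps\|y-q\|^2 .
\end{align*}

\emph{Case 4: $x,y\notin Y$.} We show that $f_2(x,q)\le f_2(x,y)+f_2(y,q)$. For the term $\Lambda N$ this follows from \eqref{N}. Fix $j$ and let $s=\ell_j(q)/\ell_j(y)\ge0$. If $s\ge1$, then $B_j(x,q)\le B_j(x,y)\le f_2(x,y)$, while $f_2(y,q)\ge0$. If $s<1$, then \eqref{Pi} gives
\begin{align*}
B_j(x,q)&=sB_j(x,y)+(1-s)\Pi_j(x)\\
&\le sf_2(x,y)+(1-s)\big(\Pi_j(y)+f_2(x,y)\big)=f_2(x,y)+B_j(y,q).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
If $c_1\le c_2$, take $\eps=(\kappa-L)/2$ and $f=f_1$. Then (B4) holds by Remark \ref{lip}.

If $c_1>c_2$, take $\eps=c_2(1-L/\kappa)$, a common large $n$ in Lemmas \ref{f1} and \ref{f2}, and
\[
f=sf_1+(1-s)f_2,\qquad s=2c_2/\kappa\in(0,1).
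\]
The bifunction $f_1$ has constants $(L/2+\eps,L/2+\eps)$. So $f$ has constants $(Lc_1/\kappa+\eps,\,Lc_2/\kappa+\eps)$, which do not exceed $c_1$ and $c_2$.

In both cases $f$ is admissible, and $f(x,0)\le sf_1(x,0)$ with $s>0$ (take $s=1$ in the first case). Since $f_1(x,0)<0$ for $x\ne0$, we get $\Sol=\{0\}$ and (B2). If $z^k\to z$ and $\limsup_kf(z^k,0)\ge0$, then $f_1(z,0)\ge0$ by continuity, so $z=0$. This proves (B3). By \eqref{cycle}, the algorithm generates the sequences $\{y^k\}$ and \eqref{xk}. They are periodic, nonconstant and never zero.
\end{proof}

\begin{remark}
In these examples $f(x,\cdot)$ extends to a finite convex function on $\mathbb R^3$, and $f(x,q)\ge-\mathrm{const}\cdot\|x-q\|$. So they satisfy the conditions dropped in Remark \ref{compare}(2), and restoring those conditions does not change the threshold.
\end{remark}

\section{Application to variational inequalities}

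For the bifunction \eqref{mixed}, the subproblem of Algorithm \ref{alg} is the proximal step of $\lambda g$ on $C$ at the point $x^k-\lambda Fy^k$. If $g=0$, it is a projection onto $C$.

\begin{corollary}\label{VI}
Let $F:C\to H$ be $L$-Lipschitz with $L>0$, let $g:C\to\mathbb R$ be convex and lower semicontinuous, and let the EP with bifunction \eqref{mixed} have a solution. Assume that $F$ is monotone or, more generally, that (B2) and (B3) hold. If $\lambda L<\Theta(\psi)$, or if $\psi<2$ and $\lambda L=\Theta(\psi)$, then Algorithm \ref{alg} converges weakly to a solution. For $\psi=\varphi$ the condition reads $\lambda L\le\sqrt5/2$.
\end{corollary}

\begin{proof}
Conditions (B1) and (B4) hold with $c_1=c_2=L/2$, so $\kappa=L$. In view of Theorem \ref{main}, it remains to verify (B2) and (B3) for monotone $F$. Then $f$ is monotone, which gives (B2).

Let $z^k\rightharpoonup z$ be as in (B3). Monotonicity and weak lower semicontinuity give $f(y,z)\le\liminf_kf(y,z^k)\le0$ for all $y\in C$. For $q\in C$ and $y=z+t(q-z)$ with $t\in(0,1]$, convexity of $g$ yields $\ip{Fy}{q-z}+g(q)-g(z)\ge0$. Letting $t\to0$ shows that $z$ is a solution.
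\end{proof}

Let us compare this with \eqref{stv}. For $\psi\le2$ we have $\Theta-\Theta_0=\psi/(2\psi+2)$. For $2<\psi<1+\sqrt2$, the inequality $\Theta>\Theta_0$ is equivalent to $((\psi-1)^2-2)^2>0$. For larger $\psi$ the two bounds coincide. Some bounds on $\lambda L$ are listed below.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$\psi$&$1.5$&$\varphi$&$1.9$&$2$&$2.25$\\
\midrule
\cite[Corollary 5.1]{Vinh}&--&$0.809$&--&--&--\\
\cite[Corollary 2]{ABM}&--&--&--&$1$&--\\
\cite[Theorem 2.3]{STV}&$0.825$&$0.809$&$0.717$&$0.667$&$0.498$\\
Corollary \ref{VI}&$1.125$&$1.118$&$1.045$&$1$&$0.540$\\
\bottomrule
\end{tabular}
\end{center}

The rotation operator, used for $\psi\ge3$ in \cite[Example 2.5]{STV}, shows that little more can be gained at $\psi=\varphi$ even under monotonicity.

\begin{example}\label{pentagon}
Let $\psi=\varphi$ and $C=H=\mathbb C$. Use the complex coordinate of the orbit in Section 4.1 with $n=5$; parity plays no role for this coordinate. Since $2\cos(2\pi/5)=\beta$, we have $|\zeta-\beta|^2=1=\beta(1+\beta)$. By \eqref{alpha}, $\alpha$ is purely imaginary, and $|\alpha|=|\zeta-1|=2\sin(\pi/5)$. Thus $Fx=\alpha x/\lambda$ is monotone, and with $g=0$ the algorithm cycles on a regular pentagon. By Remark \ref{lip}, (B4) holds whenever $\lambda\sqrt{c_1c_2}\ge\sin(\pi/5)$.

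Consequently, for $c_1\le c_2$, the threshold for $\lambda\sqrt{c_1c_2}$ on the monotone and on the pseudomonotone subclass lies between $\sqrt5/4\approx0.559$ and $\sin(\pi/5)\approx0.588$. Condition \eqref{old} allows at most $\varphi/4\approx0.405$.
\end{example}

\section{Conclusions}

Under (B1)--(B4), the step size threshold of the golden ratio algorithm is exactly $\Theta(\psi)/\kappa$, for all $c_1,c_2>0$ and all $\psi\in(1,3)$. It is largest at $\psi=3/2$, where $\Theta=9/8$. Two questions remain open. The first is the behavior at the threshold itself outside case (ii) of Theorem \ref{main}. The second is the exact threshold on the smaller classes of pseudomonotone or monotone bifunctions, for which Example \ref{pentagon} leaves a gap.

\end{document}
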